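# Interval-based possibilistic networks: *MAP* inference beyond *NP*

Claude

*Autonomous unpublished manuscript*

## Abstract

Levray, Benferhat and Tabia proved that *MAP* inference is *NP*-complete in min-based and product-based possibilistic networks, and conjectured that this remains true when degrees are replaced by intervals. This paper shows that, if the answer must be valid in every compatible network, the problem is $\Sigma_3^p$-complete under both rules. The conjecture therefore fails under this reading, unless the polynomial hierarchy collapses.

We then classify, on trees, the problem of deciding whether some explanation has conditional possibility above a given threshold in every compatible network. Here the two rules separate. The min-based problem is polynomial for Boolean variables, *NP*-complete for each fixed domain size of at least three, and $\Sigma_2^p$-complete for unbounded domains. The product-based problem, with thresholds below 1, is $\Sigma_2^p$-complete already on Boolean trees of height two. On Boolean trees of bit size $N$, its optimal threshold is *NP*-hard to approximate within $2^{N^{1-\varepsilon}}$. At threshold 1, it is $\Sigma_2^p$-complete on trees with five values per variable.

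## 1 Introduction

Possibilistic networks describe uncertain information by a directed acyclic graph and local tables, combined with either the minimum or the product. One of their attractions is computational. Maximum a posteriori (*MAP*) inference is $NP^{PP}$-complete in Bayesian networks [11], whereas Levray, Benferhat and Tabia [1] showed that it is only *NP*-complete in possibilistic networks, under both rules. They also gave encodings into SAT and weighted MaxSAT.

An expert can often supply only an interval for a degree. The resulting interval-based network stands for a family of ordinary networks, called compatible networks [2]. The conclusion of [1] conjectures that its *MAP* results extend to this setting, on the grounds that intervals add no cost to conditioning in possibilistic logic.

This paper determines how far such an extension can go. Since [1] does not fix a decision problem for intervals, we examine several. The main one asks for an explanation whose conditional possibility is at least $t$ in every compatible network. For $t=1$, this is an explanation that is a *MAP* answer whatever the true degrees are. With $t$ part of the input, we obtain the following classification.

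| Networks | Min-based | Product-based |
|---|---|---|
| Arbitrary | $\Sigma_3^p$-complete | $\Sigma_3^p$-complete |
| Trees, unbounded domains | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |
| Trees, fixed domain bound $d\ge3$ | *NP*-complete | $\Sigma_2^p$-complete |
| Boolean trees | in *P* | $\Sigma_2^p$-complete |

The first line also holds when the threshold is put on the joint degree, as in [1]. We also identify weaker readings under which the conjecture is true.

Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 introduces the queries and their upper bounds, and Section 5 outlines the reductions. Sections 6, 7 and 8 treat general networks, min-based trees and product-based trees.

## 2 Background notions

A *possibilistic network* $\theta$ is a directed acyclic graph over variables with finite domains. It has an *entry* $\theta(x|u)\in[0,1]$ for each value $x$ of a variable and each instantiation $u$ of its parents. Every *row* is normalized: $\max_x\theta(x|u)=1$. As in [1], a network is *binary* if all its entries are 0 or 1.

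A *world* $\omega$ instantiates all variables, and so uses one entry of each table. Its degree $\pi_\theta(\omega)$ combines these entries with $\otimes$, which is either the minimum or the product. For an event $\phi$, let $\Pi_\theta(\phi)=\max_{\omega\models\phi}\pi_\theta(\omega)$.

Suppose $\Pi_\theta(e)>0$. Product-based conditioning sets $\Pi_\theta(q|e)=\Pi_\theta(q,e)/\Pi_\theta(e)$. Min-based conditioning gives 1 if $\Pi_\theta(q,e)=\Pi_\theta(e)$, and $\Pi_\theta(q,e)$ otherwise.

**Definition 1.** An *interval-based network* has a closed subinterval of $[0,1]$ in place of each entry, with at least one upper endpoint equal to 1 in each row. A *compatible network* is a normalized network on the same graph whose entries lie in these intervals. It is *extreme* if every entry is an endpoint of its interval.

Tables are explicit, numbers are rationals written in binary, and $[a,a]$ is written $a$. In a *tree*, every node except the root has exactly one parent.

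A *sensor* on a variable $X$ is a Boolean leaf with parent $X$, observed with value 1, whose value 0 has degree 1 in every row. We specify a sensor by the entry of its observed value for each value of $X$. Normalization puts no constraint on these entries.

## 3 Related works and motivations

### 3.1 Intervals at no extra cost

Several results support the conjecture. Interval-based possibilistic logic [3] and its conditioning [4] have the same complexity as their standard counterparts. The compatible-network semantics is due to Benferhat, Lagrue and Tabia [2], who also report computing uncertainty bounds at no extra cost. For interval-valued soft constraints, Gelain et al. [5] handle several notions of optimality, mostly by calls to a standard solver. Their solutions are complete assignments. In a *MAP* query, the hidden variables are optimized anew in each compatible network, and our lower bounds exploit this.

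### 3.2 Known lower bounds

In logarithmic scale, the product-based query is a form of two-stage minmax regret. Goerigk, Kasperski and Zieliński [6] prove *NP*-hardness for two-stage regret with interval costs on shortest paths. Grüne and Wulf [7] prove $\Sigma_2^p$-completeness for regret versions, and $\Sigma_3^p$-completeness for two-stage adjustable versions, of many problems that are already *NP*-complete. Our tree results concern a problem that takes linear time without intervals.

In the probabilistic setting, maximin *MAP* is $\Sigma_2^p$-complete in credal polytrees [9]. Bayesian *MAP* has a fully polynomial approximation scheme when treewidth and domains are bounded [10]. Section 8 shows that Boolean product-based trees with intervals reach the former complexity and, unless $P=NP$, admit no such scheme. We know of no earlier classification of *MAP* for interval-based possibilistic networks.

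## 4 Inference in interval-based possibilistic networks

Let $e$ be the evidence, and let $q$ instantiate some unobserved variables. We call $q$ *$t$-robust* if every compatible $\theta$ satisfies

$$\Pi_\theta(q,e)\ \ge\ t\otimes\Pi_\theta(e). \tag{1}$$

When $\Pi_\theta(e)>0$, inequality (1) says exactly that $\Pi_\theta(q|e)\ge t$, under either rule. In all our hard instances, the evidence has positive possibility in every compatible network.

**Definition 2.** The problem **R$_\otimes$-D-MAP** is the following.

*Input:* an interval-based network, evidence $e$, a set $Q$ of unobserved variables, and a rational $t\in(0,1]$.

*Question:* does $Q$ have a $t$-robust instantiation?

The joint version **J$_\otimes$-D-MAP** has the same input. It asks whether some instantiation $q$ of $Q$ satisfies $\Pi_\theta(q,e)\ge t$ for every compatible $\theta$.

Without intervals, the joint version is the problem studied in [1], and joint and conditional degrees select the same explanations [1, Proposition 1]. With intervals they need not.

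**Example 1.** Let a Boolean root $X$ have the row $(1,1)$. Give it a sensor with entry $0.5$ for $X=0$ and $[0.4,1]$ for $X=1$. The worst joint degrees of the two values are $0.5$ and $0.4$. Their worst product-based conditional degrees are $0.5$ and $0.8$.

The next lemma adapts the usual worst-case scenario argument for interval regret (see [6, Proposition 1]).

**Lemma 1.** *If some compatible network violates (1), then some extreme compatible network does. The same holds for the inequality $\Pi_\theta(q,e)\ge t$.*

**Proof.** Let $\theta$ violate (1). Choose $\omega^*\models e$ with $\pi_\theta(\omega^*)=\Pi_\theta(e)$, which is positive. Mark one entry of value 1 in each row. Define $\theta'$ by giving the marked entries and the entries of $\omega^*$ their upper endpoints, and all other entries their lower endpoints. Then $\theta'$ is compatible and extreme.

Every $\omega\models q,e$ satisfies $\pi_\theta(\omega)<t\otimes\pi_\theta(\omega^*)$. We check that this persists in $\theta'$.

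- For the product, the shared entries cancel in $\pi(\omega)/\pi(\omega^*)$. The other entries of $\omega$ do not increase, and those of $\omega^*$ do not decrease.
- For the minimum, the smallest entry of $\omega$ is below $\min(t,\pi_\theta(\omega^*))$. It is thus neither marked nor used by $\omega^*$, and it does not increase. The degree of $\omega^*$ does not decrease.

Hence $\theta'$ violates (1). For the joint inequality, simply lower all unmarked entries. ∎

**Proposition 1.** *Under both rules, R$_\otimes$-D-MAP and J$_\otimes$-D-MAP are in $\Sigma_3^p$. On trees they are in $\Sigma_2^p$.*

**Proof.** By Lemma 1, the first problem asks whether

$$\exists q\ \ \forall(\theta\text{ extreme},\ \omega^*\models e)\ \ \exists\omega\models q,e:\quad \pi_\theta(\omega)\ge t\otimes\pi_\theta(\omega^*).$$

For the second, replace the right-hand side by $t$. On a tree, $\Pi_\theta(q,e)$ is computed in polynomial time by propagation from the leaves, which removes the last quantifier. ∎

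## 5 Overview of the solution

### 5.1 Background on the source problems

**Quantified satisfiability.** Deciding $\exists x\forall u\exists y\,\psi$ for a propositional formula $\psi$ is $\Sigma_3^p$-complete. Deciding $\exists x\forall u\,\psi$ for a DNF $\psi$ is $\Sigma_2^p$-complete [12].

**Tripartite 3SAT.** The variables are divided into three parts, and each clause has exactly one literal from each part. This problem is *NP*-complete. Indeed, given a formula with three literals per clause, replace a variable $v$ in position $s$ of a clause by a copy $v^s$. Then add, for each $v$, the six clauses excluding the non-constant assignments of $(v^1,v^2,v^3)$.

**Clique interdiction.** Given a graph with $n$ vertices and integers $2\le k\le n$ and $0\le K\le n$, is there a set of at least $K$ vertices containing no $k$-clique? This is $\Sigma_2^p$-complete [13, 8]. For $k=2$ it is the *NP*-complete independent set problem.

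**Quantified subset sum.** Given positive integers $b_1,\dots,b_m$, an index $1\le n\le m$ and an integer $T$, is there $x\in\{0,1\}^n$ with no extension $w\in\{0,1\}^m$ such that $\sum_j b_jw_j=T$? This is $\Sigma_2^p$-complete [14].

### 5.2 Description of the solution

The choice of a compatible network plays a different role in each setting.

- In general networks, it selects an assignment of universally quantified variables.
- In min-based trees with bounded domains, it selects a level of the scale, and each level tests one clause. This works with three values per variable. With two, a majority argument reduces the problem to 2SAT.
- In product-based trees, it transfers weight between the two values of a hidden root. An explanation fails when both values are poor at once, which we turn into a subset sum condition.

## 6 Analysis of *MAP* querying an interval-based network

### 6.1 Definition of the network associated with a quantifier

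Fix rationals $0<a<b\le1$, which may be arbitrarily close.

**Definition 3.** Let $\mathcal B$ be a binary network with evidence $e_0$. Let $Q$ and $U\neq\emptyset$ be disjoint sets of unobserved variables. The network $\mathcal B[U]$ adds a sensor on each variable of $U$, with entry $[a,b]$ for each value of that variable. Its evidence $e$ consists of $e_0$ and the sensor observations.

**Lemma 2.** *Suppose that $\Pi_{\mathcal B}(u,e_0)=1$ for every instantiation $u$ of $U$. Under both rules, $q$ is 1-robust in $\mathcal B[U]$ if and only if $\Pi_{\mathcal B}(q,u,e_0)=1$ for every $u$.*

**Proof.** Let $w_\theta(u)$ be the $\otimes$-combination of the sensor entries selected by $u$. Then

$$\Pi_\theta(e)=\max_u w_\theta(u),\qquad \Pi_\theta(q,e)=\max\{w_\theta(u):\Pi_{\mathcal B}(q,u,e_0)=1\},$$

where an empty maximum is 0.

★ If every $u$ occurs in the second maximum, the two degrees are equal for all $\theta$.

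★ Suppose that $u^*$ does not occur. Give its sensor entries the value $b$, and all other sensor entries the value $a$. Under both rules, $u^*$ is then the unique maximizer of $w_\theta$. Hence $\Pi_\theta(q,e)<\Pi_\theta(e)$. ∎

### 6.2 From quantified satisfiability to *MAP* querying

**Theorem 1.** *Under both rules, R$_\otimes$-D-MAP and J$_\otimes$-D-MAP are $\Sigma_3^p$-complete. Hardness holds for $t=1$, Boolean variables and at most two parents per node. The only entries needed are $0$, $1$ and $[a,b]$ for the first problem, and $0$, $1$ and $[a,1]$ for the second.*

**Proof.** Membership is Proposition 1. Given $\exists x\forall u\exists y\,\psi$, take new variables $g,h,u_0$ and put

$$\psi'=(g\wedge\psi)\vee(\neg g\wedge h\wedge u_0)\vee(\neg g\wedge\neg h\wedge\neg u_0). \tag{2}$$

Let $Q$ consist of $x,g,h$, and let $U$ consist of $u,u_0$. Every instantiation of $U$ extends to a model of $\psi'$, by taking $g=0$ and $h=u_0$. An instantiation of $Q$ with $g=0$ fails for one value of $u_0$. Thus $\exists Q\,\forall U\,\exists y\,\psi'$ is equivalent to the given sentence.

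We encode $\psi'$ as a binary network $\mathcal B$, in the manner of [17, 1]. Take a circuit for $\psi'$ with fan-in at most two. Its inputs become roots with row $(1,1)$. Each gate gives degree 1 to its correct value and degree 0 to the other. The evidence $e_0$ sets the output to true.

★ By Lemma 2, $q$ is 1-robust in $\mathcal B[U]$ exactly when it satisfies $\forall U\exists y\,\psi'$. This proves the first claim.

★ For the joint version, add no sensors, and give each root in $U$ the row $([a,1],[a,1])$. Imprecise roots are used similarly in credal networks [9]. Call an instantiation of $U$ *normal* for $\theta$ if all its root entries are 1. Then $\Pi_\theta(q,e_0)=1$ exactly when $q$ and some normal instantiation extend to a model of $\psi'$. Every compatible network has a normal instantiation, and every instantiation is the only normal one for some compatible network. So $\Pi_\theta(q,e_0)=1$ for all $\theta$ exactly when $q$ satisfies $\forall U\exists y\,\psi'$. ∎

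Unless the polynomial hierarchy collapses, the encodings of [1] thus have no polynomial-time extension to these problems. Even a polynomial-time algorithm with a SAT oracle is excluded.

**Theorem 2.** *Under both rules, R$_\otimes$-D-MAP is $\Sigma_2^p$-complete on trees with unbounded domains, even for $t=1$.*

**Proof.** Membership is Proposition 1. Given $\exists x\forall u\,\psi$ with $\psi$ in DNF, write (2) as a DNF and delete its contradictory terms. Define $Q$ and $U$ as above.

Let the root of $\mathcal B$ range over the terms, all with degree 1. Give it one Boolean child per propositional variable. A value of a child has degree 0 if it contradicts the selected term, and degree 1 otherwise. An instantiation of $Q\cup U$ has possibility 1 exactly when it satisfies $\psi'$. Now apply Lemma 2 with empty $e_0$, noting that $\mathcal B[U]$ is a tree. ∎

### 6.3 Weaker readings of the conjecture

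One may ask for less than validity in all compatible networks. One may also forget that different worlds share parameters. For the latter reading, let $\underline\pi(\omega)$ and $\overline\pi(\omega)$ be the least and greatest values of $\pi_\theta(\omega)$. The *envelope version* of R$_\otimes$-D-MAP requires (1) for all normalized distributions between $\underline\pi$ and $\overline\pi$, in the spirit of [4].

**Proposition 2.** *Under both rules:*

1. *Deciding whether $\Pi_\theta(q,e)\ge t$ for some $q$ and some compatible $\theta$ is NP-complete.*
2. *J$_\otimes$-D-MAP is NP-complete if every row contains the precise entry 1.*
3. *The envelope version is in $P^{NP}$ and is coNP-hard.*

**Proof.** In the first two cases, monotonicity reduces the question to one compatible network, formed by the upper and by the lower endpoints respectively. The result of [1] then applies.

For the third case, $\underline\pi$ and $\overline\pi$ are computable in polynomial time, because a world uses entries of distinct rows. Write $\underline\Pi$ and $\overline\Pi$ for their maxima over an event. These can be computed with an *NP* oracle.

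Inequality (1) is equivalent to $\Pi(q,e)\ge t\otimes\Pi(\neg q,e)$. Hence $q$ is accepted exactly when one of the following holds:

- all worlds with $\overline\pi=1$ satisfy $q\wedge e$;
- $\underline\Pi(q,e)\ge t\otimes\overline\Pi(\neg q,e)$.

Use the oracle to find a world maximizing $\overline\pi$ on $e$, and test its query part. For every other $q$, the first condition fails and $\overline\Pi(\neg q,e)=\overline\Pi(e)$. One more oracle call therefore handles all of them.

For hardness, encode a circuit that rejects the all-zero input, and let its output be the only query variable. Give the output a sensor with entries $1/2$ for false and $[1/4,1]$ for true, and take $t=1$. If the circuit is unsatisfiable, the value false is accepted. Otherwise each endpoint of the interval defeats one of the two values. ∎

## 7 Analysis of *MAP* querying a min-based tree

### 7.1 Checking a given explanation

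**Lemma 3.** *Fix $d$. On min-based trees with domains of size at most $d$, one can decide in polynomial time whether a given partial instantiation $q$ is $t$-robust.*

**Proof.** By Lemma 1, $q$ fails exactly when some extreme $\theta$ and some $\alpha\in(0,t]$ satisfy

$$\Pi_\theta(e)\ge\alpha>\Pi_\theta(q,e).$$

We may take $\alpha=\min(t,\Pi_\theta(e))$, which is $t$ or an endpoint. We try each such $\alpha$.

For a given $\theta$, define a set $A_X$ for each node $X$, starting from the leaves. A value $x$ belongs to $A_X$ if it agrees with $e$ and every child $Y$ has a value $y\in A_Y$ with $\theta(y|x)\ge\alpha$. Define $B_X$ likewise, with $q\wedge e$ in place of $e$. The displayed inequalities hold exactly when some root value of degree at least $\alpha$ lies in $A_{\rm root}$, and none lies in $B_{\rm root}$.

For each node, compute all pairs $(A_X,B_X)$ attainable by extreme choices of the tables below it. There are at most $4^d$ pairs. Distinct tables are chosen independently, so the children can be processed one at a time. For each child, try each of its attainable pairs and each of its at most $2^{d^2}$ normalized extreme tables, and intersect the result with each pair obtained so far. Finally, try all extreme root rows. ∎

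### 7.2 From *MAP* querying Boolean trees to 2SAT

The proof uses the classical link between majority operations and binary decomposability [15].

**Theorem 3.** *R$_{\min}$-D-MAP is solvable in polynomial time on Boolean trees.*

**Proof.** We claim that $q$ is $t$-robust if and only if all its restrictions to at most two variables are.

★ If $q$ is robust, so are its restrictions, since restricting $q$ cannot decrease $\Pi_\theta(q,e)$.

★ Conversely, fix $\theta$ and put $\alpha=\min(t,\Pi_\theta(e))$. Let $\mathcal W$ be the set of worlds that satisfy $e$ and use only entries of value at least $\alpha$. A partial instantiation satisfies (1) for $\theta$ exactly when it extends to a member of $\mathcal W$.

The coordinatewise majority of three Boolean pairs is one of those pairs. Each entry involves at most two variables, so $\mathcal W$ is closed under coordinatewise majority.

We show by induction on size that every restriction $q'$ of $q$ extends to $\mathcal W$. This is assumed for size at most two. For a larger $q'$, choose three of its variables, delete each in turn, and extend the three results to members of $\mathcal W$. On every variable of $q'$, at least two of these worlds agree with $q'$. Their majority therefore extends $q'$. This proves the claim.

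By Lemma 3, we can list all non-robust instantiations of at most two query variables in polynomial time. Excluding them gives a 2CNF whose models are exactly the $t$-robust explanations. ∎

### 7.3 From 3SAT to *MAP* querying ternary trees

**Definition 4.** Let $\Psi$ be a tripartite 3CNF with clauses $1,\dots,m$. Put $\alpha_c=(c+1)/(m+1)$ for $0\le c\le m$. The tree $\mathcal T_\Psi$ has the following nodes.

1. **Choosing a part.** The root $S$ has values $1,2,3$, all of degree 1.
2. **Representing variables.** For each variable $v$, the root has a child $Y_v\in\{0,1,*\}$. If $S$ is the part of $v$, the values 0 and 1 have degree 1. Otherwise $*$ has degree 1. The remaining entries are 0.
3. **Query nodes.** Each $Y_v$ has a Boolean query child $Q_v$. Its binary table forces $Q_v=Y_v$ when $Y_v\ne *$, and allows both values when $Y_v=*$.
4. **Representing occurrences.** If $v$ occurs in clause $c$, then $Y_v$ has a Boolean child $Z_{c,v}$. The value $Z_{c,v}=1$ always has degree 1. The value $Z_{c,v}=0$ has degree 0 if $Y_v$ is the truth value falsifying this occurrence, and degree $\alpha_c$ otherwise.
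5. **Sensors.** Each $Z_{c,v}$ has a sensor, with entry 1 for $Z_{c,v}=0$ and $[\alpha_{c-1},1]$ for $Z_{c,v}=1$.

**Theorem 4.** *For every fixed $d\ge3$, R$_{\min}$-D-MAP is NP-complete on trees with domains of size at most $d$. Hardness holds for $t=1$.*

**Proof.** Membership follows from Lemma 3. We show that $q$ is 1-robust in $\mathcal T_\Psi$ if and only if $q\models\Psi$.

★ Suppose that $q$ falsifies clause $c$. Set the three interval entries of clause $c$ to $\alpha_{c-1}$, and all other interval entries to 1.

Consider a world of positive degree extending $q\wedge e$. Let $v$ be the variable of clause $c$ in the part selected by $S$. Then $Y_v=q_v$, which forces $Z_{c,v}=1$. Hence $\Pi_\theta(q,e)\le\alpha_{c-1}$.

Now drop $q$. Take $S=1$ and values of the $Y_v$ of degree 1 that satisfy the literal of $c$ in part 1, with matching values of the $Q_v$. Set the three nodes $Z_{c,v}$ to 0 and all other $Z$-nodes to 1. This world has degree $\alpha_c$, so $q$ is not 1-robust.

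★ Suppose that $q\models\Psi$. Let $\theta$ be compatible, and let $\omega^*\models e$ have degree $\alpha=\Pi_\theta(e)$. If $\alpha\le\alpha_0$, setting all $Z$-nodes to 1 gives an extension of $q\wedge e$ of degree at least $\alpha$.

Otherwise, $\alpha_{c-1}<\alpha\le\alpha_c$ for some clause $c$. Let $S$ be the part of a literal of $c$ satisfied by $q$. Put $Y_v=q_v$ in that part and $Y_v=*$ elsewhere. Choose each $Z_{c',v}$ as follows.

- If $c'>c$, take 1. Its sensor entry is at least $\alpha_{c'-1}\ge\alpha$.
- If $c'=c$, take 0. The value of $Y_v$ is $*$ or satisfies the literal, so the entry is $\alpha_c\ge\alpha$.
- If $c'<c$, take 1. The value 0 has degree at most $\alpha_{c'}<\alpha$, so $\omega^*$ also takes 1 here. The sensor entry is therefore used by $\omega^*$ and is at least $\alpha$.

All other entries used are 1. Thus $\Pi_\theta(q,e)\ge\alpha$. ∎

## 8 Analysis of *MAP* querying a product-based tree

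### 8.1 From clique interdiction to a numerical problem

For numbers $b_j$ and a set $J$, write $b(J)=\sum_{j\in J}b_j$. Digit encodings of cliques as subset sums are classical [16], and subset sum interdiction is known to be $\Sigma_2^p$-complete [8]. We need a form in which a single pair of inequalities expresses both the budget and the forbidden sum.

**Lemma 4.** *From a clique interdiction instance, one can compute in polynomial time integers $r,L\ge1$ and a set of items with integers $b_j\ge1$ and $0\le p_j\le2b_j$. Two items, named $0$ and $\infty$, are distinguished: $b_\infty=L$, and $p_j\le b_j$ for all $j\neq0$. Call a set $I$ of items* blocked *if some $J\subseteq I$ satisfies*

$$p(I)+r-L<b(J)<L. \tag{3}$$

*For a yes-instance, some $I$ with $0\in I$ and $\infty\notin I$ is not blocked. For a no-instance, every $I$ is blocked. If $k=2$, all the integers are polynomially bounded.*

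**Proof.** Let the graph have vertices $1,\dots,n$ and $m$ edges. Put $h=\binom k2$ and $A=2n^{2h}$. Define vectors with $2h+2$ nonnegative coordinates:

- for a vertex $v$, the vector $\big(1,\,0,\,((k-1)v^i)_{1\le i\le 2h}\big)$;
- for an edge $uv$, the vector $\big(0,\,1,\,(A-u^i-v^i)_{1\le i\le 2h}\big)$;
- for the target, the vector $(k,\,h,\,hA,\dots,hA)$.

Read them as integers $s_j$ and $T$, in the least base exceeding every coordinate of the target and of the sum of all vertex and edge vectors. No carries occur. These positive integers have polynomial length, and polynomial value when $k=2$.

A set with sum $T$ has $k$ vertices and $h$ edges. Compare the multiset of its edge endpoints with the multiset containing each of its vertices $k-1$ times. Both have $2h$ elements, and their first $2h$ power sums agree. By Newton's identities they are equal. The $h$ edges thus lie within the $k$ vertices and form a clique. Conversely, the vertices and edges of a $k$-clique have sum $T$.

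Put

$$D=n+m(n+1)+1,\qquad P=K+m(n+1),\qquad L=2DT+1,\qquad r=D+1-P.$$

The items are as follows.

| Item $j$ | $b_j$ | $p_j$ |
|---|---|---|
| vertex | $2Ds_j$ | $1$ |
| edge | $2Ds_j$ | $n+1$ |
| $0$ | $(2T-1)D$ | $2b_0$ |
| $\infty$ | $L$ | $0$ |

Let $p'=p(I\setminus\{0\})$, so that $p'<D$. We have $p'\ge P$ exactly when $I$ contains all edges and at least $K$ vertices. The left side of (3) equals $\lambda=p(I)-P-b_0$. There are three cases.

- If $0\notin I$, then $\lambda<0$, and $J=\emptyset$ blocks $I$.
- If $0\in I$ and $p'<P$, then $\lambda=b_0+p'-P<b_0$, and $J=\{0\}$ blocks $I$.
- If $0\in I$ and $p'\ge P$, then $b_0\le\lambda<b_0+D=2DT$. A blocking set cannot contain $\infty$, so its sum is a multiple of $D$. Hence (3) amounts to $b(J)=2DT$. Parity of $b(J)/D$ excludes item 0. So $I$ is blocked exactly when its vertices contain a $k$-clique.

The lemma follows. ∎

### 8.2 Definition of the associated Boolean tree

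We describe entries by additive *costs*. A cost $c$ will become a degree $\delta(c)$, where $\delta$ is strictly decreasing and $\delta(0)=1$. The cost of a world is the sum of the costs of its entries.

**Definition 5.** Given the output of Lemma 4, take a hidden Boolean root $S$, with cost $r$ for $S=0$ and cost 0 for $S=1$. For each item $j$, the root has a query child $X_j$ with the following costs.

| | $X_j=0$ | $X_j=1$ |
|---|---|---|
| $S=0$ | $0$ | $z_j\in[0,2b_j]$ |
| $S=1$ | $0$ | $2b_j-p_j$ |

Each $X_j$ has a sensor, with cost $b_j$ for $X_j=0$ and cost 0 for $X_j=1$.

We identify an explanation with the set $I=\{j:X_j=1\}$. For an extreme network, let $c_s$ be the cost of the unique world agreeing with $I$, $e$ and $S=s$. Let $o_s$ be the least cost of a world agreeing with $e$ and $S=s$. The *regret* of $I$ is the integer

$$R(I)=\max_{\text{extreme networks}}\big(\min(c_0,c_1)-\min(o_0,o_1)\big).$$

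**Example 2.** Suppose $b_j=3$, $p_j=1$ and $j\in I$. The item contributes $(0,5)$ to $(c_0-o_0,\,c_1-o_0)$ if $z_j=0$, and $(3,2)$ if $z_j=6$. Changing its interval entry thus transfers exactly $b_j$ from one value of the root to the other.

**Lemma 5.** *Let $B=\sum_jb_j$ and $\rho=B-L$. Then $\min_IR(I)\le\rho$ for a yes-instance, and $\min_IR(I)\ge\rho+1$ for a no-instance.*

**Proof.** An extreme network is determined by the set $Z=\{j:z_j=0\}$. Directly from the tables,

$$c_0=r+2b(I\setminus Z)+B-b(I),\qquad c_1=B+b(I)-p(I),\qquad o_0=r+B-b(Z).$$

Put $J=I\cap Z$, and let $g\ge0$ be the sum of the $b_j$ outside $I\cup Z$. Then

$$c_0-o_0=B-b(J)-g,\qquad c_1-o_0=B+b(J)-p(I)-r-g.$$

Every $J\subseteq I$ can be obtained with $g=0$. For $g=0$, both differences exceed $\rho$ exactly when (3) holds. Hence some extreme network has $\min(c_0,c_1)-o_0>\rho$ if and only if $I$ is blocked.

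★ For a no-instance, every $I$ is blocked, so $R(I)\ge\rho+1$.

★ For a yes-instance, take an unblocked $I$ with $0\in I$ and $\infty\notin I$. It remains to compare with $o_1=\sum_j\min(2b_j-p_j,\,b_j)$. An item of $I$ contributes at most $b_j$ to $c_1-o_1$. An item outside $I$ contributes 0, since it has $p_j\le b_j$. Thus $c_1-o_1\le b(I)\le B-b_\infty=\rho$, and $R(I)\le\rho$. ∎

### 8.3 Reduction to *MAP* querying Boolean trees

**Theorem 5.** *Product-based R-D-MAP is $\Sigma_2^p$-complete on Boolean trees of height two in which the root is the only variable that is neither queried nor observed. For every fixed rational $\varepsilon\in(0,1)$, hardness holds with all intervals contained in $[1-\varepsilon,1]$ and an input threshold $t\in[1-\varepsilon,1)$.*

**Proof.** Membership is Proposition 1. In Definition 5, the number $W=r+2B+1$ bounds both $\rho+1$ and the cost of every world. Put

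$$\eta=\frac{\varepsilon}{4W^2},\qquad \delta(c)=\frac1{1+\eta c},\qquad t=\delta(\rho+\tfrac12).$$

All endpoints and $t$ are rationals of polynomial length, and are at least $1-\varepsilon$. For $c\ge0$,

$$c-\eta c^2/2\ \le\ -\eta^{-1}\ln\delta(c)\ \le\ c.$$

The squared costs of the entries of a world sum to at most $W^2$. So, in every extreme network,

$$\operatorname{cost}(\omega)-\tfrac18\ \le\ -\eta^{-1}\ln\pi_\theta(\omega)\ \le\ \operatorname{cost}(\omega). \tag{4}$$

It follows that the maximum of $-\eta^{-1}\ln\Pi_\theta(I|e)$ over extreme networks is within $1/8$ of $R(I)$. Moreover, $-\eta^{-1}\ln t$ lies in $[\rho+\frac38,\rho+\frac12]$. By Lemma 1, $I$ is $t$-robust exactly when $R(I)\le\rho$. Lemma 5 completes the reduction. ∎

The next result shows that the difficulty does not come only from numerical precision. When all degrees are positive, let $\mathrm{val}=\max_q\min_\theta\Pi_\theta(q|e)$. By Lemma 1, the minimum is attained at an extreme network.

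**Theorem 6.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to compute a number between $2^{-N^{1-\varepsilon}}\mathrm{val}$ and $\mathrm{val}$, where $N$ is the bit size of the input. This holds on product-based Boolean trees of height three with positive degrees.*

**Proof.** Take $k=2$ and $\delta(c)=2^{-c}$. The costs are polynomially bounded, so the tree of Definition 5 has polynomial bit size $N_0$. By Lemma 5, its value is at least $2^{-\rho}$ if the required independent set exists, and at most $2^{-\rho-1}$ otherwise.

Attach $M=N_0^{\lceil2/\varepsilon\rceil}$ copies to a new root with row $(1,1)$, on whose value their tables do not depend. The copies have independent parameters and separate query variables. The value is therefore raised to the power $M$, and the gap becomes $2^M$. The new size is $N=O(MN_0\log(MN_0))$, so $N^{1-\varepsilon}<M$ for all sufficiently large instances. ∎

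### 8.4 From quantified subset sum to *MAP* querying at threshold 1

Theorem 5 uses a threshold below 1. With slightly larger domains, the two rules also separate at $t=1$, where the min-based problem is in *NP* by Theorem 4.

**Definition 6.** Given a quantified subset sum instance, put $B=\sum_jb_j$ and build the following tree. Apart from the root and the sensors, allowed values have degree 1 and all other values have degree 0.

1. **A chain.** The nodes $S_1\to\dots\to S_m$ take values in $\{+,-,\mathit{before},\mathit{at},\mathit{after}\}$. The values $+$, $-$ and *after* must be followed by themselves. The value *before* is followed by *before* or *at*, and *at* is followed by *after*. We forbid $S_1=\mathit{after}$ and $S_n=\mathit{before}$.
2. **Root costs.** The values $+$ and $-$ cost $\kappa_+$ and $\kappa_-$, and the other allowed root values cost $\kappa$. These numbers have minimum 0 and satisfy $\kappa-\kappa_+=B-T-\frac12$ and $\kappa-\kappa_-=T-\frac12$.
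3. **Bits.** Each $S_j$ has a child $Y_j=(w_j,f_j)\in\{0,1\}^2$. We require $f_j=1$ exactly when $S_j=\mathit{at}$. The bit $w_j$ is 1 under $+$, is 0 under $-$, and is free otherwise.
4. **Sensors.** Each $Y_j$ has a Boolean child copying $w_j$. This child has a sensor with costs $z_j(0),z_j(1)\in[0,b_j]$.
5. **Query nodes.** For $j\le n$, the node $Y_j$ has a Boolean query child $Q_j$. It equals $1-w_j$ if $f_j=1$, and is free otherwise.

Costs become degrees through $\delta(c)=1/(1+c/(4W^2))$, where $W=\kappa+\kappa_++\kappa_-+B$.

**Theorem 7.** *Product-based R-D-MAP with $t=1$ is $\Sigma_2^p$-complete on trees with domains of size at most five.*

**Proof.** Membership is Proposition 1. Worlds of positive degree have three types. The chain is constantly $+$, or constantly $-$, or it takes the value *at* exactly once, at an arbitrary position $i\le n$. Call worlds of the last type *tests*.

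Fix an extreme network. For $v\in\{0,1\}$, let $A_v$ be the sum of the $b_j$ such that $z_j(v)<z_j(1-v)$. Then $A_0+A_1\le B$, with equality exactly when no sensor has two equal costs. After subtracting $\sum_j\min(z_j(0),z_j(1))$, the least costs of the three types, given $e$, are

$$\kappa_++A_0,\qquad \kappa_-+A_1,\qquad \kappa.$$

The last number differs from each of the others by at least $1/2$. Estimate (4) applies to worlds of positive degree, so these two comparisons carry over to degrees.

Tests are therefore best exactly when $A_0\ge B-T$ and $A_1\ge T$. This means that no sensor has equal costs, and that the vector $w$ of cheaper values satisfies $\sum_jb_jw_j=T$.

★ If this condition fails, some optimal world has type $+$ or $-$. Its query variables are free, so every $q$ is a *MAP* answer.

★ If it holds, the optimal worlds are exactly the tests with bit vector $w$. So $q$ is a *MAP* answer if and only if $q_i\ne w_i$ for some $i\le n$.

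Every solution $w$ arises from some extreme network. By Lemma 1, $q$ is 1-robust exactly when no solution extends it. ∎

## 9 Conclusions

The *NP* bound of [1] extends to intervals for optimistic joint queries, and for cautious joint queries when the lower endpoints are normalized. In general, requiring an answer valid in all compatible networks raises the complexity to $\Sigma_3^p$-completeness, however narrow the intervals are.

For conditional queries on trees, intervals also separate the two rules, which have the same complexity in [1]. On Boolean trees the min-based problem is polynomial, while the product-based problem is $\Sigma_2^p$-complete when thresholds below 1 are allowed.

Our classification takes the threshold as part of the input. When it is fixed to 1, all entries of the table in Section 1 are still established, except for product-based trees with two, three or four values per variable. We leave those cases open.
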